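# Recurrence Entropy and Area Growth: Upper Bounds, Sharpness, and Bit Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Sibai and Mallada bounded the $\tau$-recurrence entropy of a compact set $Q\subset\mathbb R^n$ by $L\dim_F(Q)/\ln2\le nL/\ln 2$, where $L$ is a Lipschitz constant. We improve this bound for $n\ge2$ without assuming controllability. Suppose that, along a bounded family of recurrent trajectories, lengths grow at rate at most $\lambda_1$ and areas at rate at most $\lambda_1+\lambda_2$, where $0\le\lambda_2\le\lambda_1$. Put $\mu=\lambda_2$ if the vector field is affine in the state, and $\mu=\max\{\lambda_2,\lambda_1/r\}$ if its Jacobian is $(r-1)$-Hölder, $1<r\le2$. We prove that the entropy is at most $((n+1)\lambda_1+(n-1)\mu)/(2\ln2)$. For every $\tau>0$ and all values of these parameters, a system with sample-and-hold inputs attains this value. If inputs can switch at any time and a nondegeneracy condition holds, the bound drops to $n(\lambda_1+\mu)/(2\ln 2)$, which is optimal when $\mu=\lambda_2$. If inputs can be concatenated and a neighborhood of $Q$ can be steered into $Q$ within time $\tau$, every bit rate above the applicable bound suffices for asymptotic recurrence.

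## 1 Introduction

Entropy measures how much information a controller needs for a task. Invariance entropy [3] does so for the task of staying near a set. Sibai and Mallada [1] introduced recurrence entropy for the weaker task of returning to the set at least once every $\tau$ units of time. Their upper bound [1, Theorem 3] is
$$h_{\rm rec}(\tau,Q)\le L_\tau\dim_F(Q)/\ln2, \tag{1}$$
where $L_\tau$ is a Lipschitz constant on a region containing the recurrent trajectories. Their algorithm enforces recurrence, with errors decaying at rate $\alpha$, using $n(L_\tau+\alpha)/\ln2$ bits per unit of time.

The bound (1) charges the largest expansion rate to every dimension. One might hope to replace it by the sum of the positive Lyapunov exponents, but this fails without controllability (Example 2). The reason is geometric. When one direction expands fastest, a control signal serves a thin slab of initial states, and different signals give slabs with different orientations. Such slabs can cover a set very inefficiently.

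In this work, we determine the worst case. With $\lambda_1,\lambda_2,\mu$ as in the abstract, define
$$\Gamma(d,\kappa)=d\mu+\min\{d,\kappa\}(\lambda_1-\mu).$$
Theorem 1 states that $h_{\rm rec}(\tau,Q)\le\Gamma(\dim_FQ,\kappa)/\ln2$. One can always take $\kappa=(n+1)/2$, and one can take $\kappa=n/2$ under the switching and nondegeneracy conditions of Assumption 3. The choice $\lambda_1=\lambda_2=L_\tau$ gives (1). The new bound is strictly below $\lambda_1\dim_F(Q)/\ln 2$ whenever $\lambda_2<\lambda_1$ and $\dim_FQ>\kappa$.

Theorem 2 shows that $\Gamma(n,\frac{n+1}2)$ is attained with sample-and-hold inputs, and that $\Gamma(n,\frac n2)$ is attained under Assumption 3 when $\mu=\lambda_2$. Corollary 1 gives the exact entropy for a class of planar systems with constant divergence. Theorem 3 lowers the bit rate of [1], under a weaker form of its steering assumption.

*Related Work:* The bound (1) extends one of Colonius and Kawan [3]. Kawan [4] replaced the Lipschitz constant by a one-sided version, still multiplied by the dimension. Bounds in terms of positive Lyapunov exponents are known for control sets, where controllability is available [5]. The journal version [2] of [1] also studies finite control alphabets. Covering estimates based on singular values go back to Douady and Oesterlé [6].

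Our geometric tools come from the minimal distance problem for points and lines. Lemma 4 follows the method of Cohen, Pohoata and Zakharov [7]. The anisotropic boxes, uniformization, direction counts, initial estimate and use of a high–low inequality are theirs. We need a one-sided statement in all dimensions, so we give a full proof, with a random walk in place of their analysis of Lipschitz functions. The arithmetic sets in Section 6 are Pohoata's trace-zero construction [8], which builds on [9], written in several variables. Lemma 5 uses the classical approximation of convex functions by few tangent planes [10].

*Organization of the Paper:* Section 2 fixes the setting. Section 3 shows that each signal serves a slab, and Section 4 proves the covering results. Sections 5 and 6 establish the bounds and their sharpness. Section 7 presents the algorithm, and Section 8 concludes.

## 2 Preliminaries

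*Notation:* We write $|\cdot|$ for the Euclidean norm and for cardinality, $N_\varepsilon(Q)$ for the closed $\varepsilon$-neighborhood of $Q$, and $\dim_F$ for upper box dimension. The logarithm $\log$ has base 2. The product of the two largest singular values of a matrix $\Phi$ is $\|\Lambda^2\Phi\|$. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on fixed data.

### 2.1 System description

Let $n\ge2$ and consider
$$\dot z=f(z,u),\qquad z\in\mathbb R^n,\quad u\in\mathcal U.$$
As in [1], $\mathcal U$ is any set of piecewise continuous signals with values in a compact set $U$, and $f$ is locally Lipschitz. Solutions are denoted by $\xi(z,u,t)$.

### 2.2 Recurrence entropy

**Definition 1** ([1]). Let $Q$ be compact and $\tau\ge0$. A trajectory is *$(T,\varepsilon,\tau,Q)$-recurrent* if it meets $N_\varepsilon(Q)$ during every closed subinterval of $[0,T]$ of length $\tau$. It is *$(\tau,Q)$-recurrent* if this holds with $T=\infty$ and $\varepsilon=0$. The set $Q$ is *controlled $\tau$-recurrent* if such a trajectory starts at each of its points.

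Let $r_{\rm rec}(T,\varepsilon,\tau,Q)$ be the least size of a set of signals that gives every point of $Q$ a $(T,\varepsilon,\tau,Q)$-recurrent trajectory. Then
$$h_{\rm rec}(\tau,Q)=\lim_{\varepsilon\searrow0}\limsup_{T\to\infty}\frac1T\log r_{\rm rec}(T,\varepsilon,\tau,Q).$$
For $\tau=0$ this is the invariance entropy of [3].

### 2.3 Growth rates

**Assumption 1** (Growth). There are signals $u_q$, $q\in Q$, whose *reference trajectories* $\xi(q,u_q,\cdot)$ are $(\tau,Q)$-recurrent and stay in a common bounded set. The transition matrices of the linearizations along them satisfy
$$\|\Phi_q(t,s)\|\le C_0e^{\lambda_1(t-s)},\qquad\|\Lambda^2\Phi_q(t,s)\|\le C_0e^{(\lambda_1+\lambda_2)(t-s)}\qquad(t\ge s\ge0),\tag{2}$$
where $\lambda_1>0$ and $0\le\lambda_2\le\lambda_1$.

**Assumption 2** (Regularity). One of the following holds.

- (a) $f$ is affine in $z$. We put $\mu=\lambda_2$.
- (b) For some $r\in(1,2]$, $\partial_zf(\cdot,u)$ is $(r-1)$-Hölder on bounded sets, uniformly in $u$. We put $\mu=\max\{\lambda_2,\lambda_1/r\}$.

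**Remark 1.** In the setting of [1], boundedness follows from the containment lemma there. If $L$ bounds an operator norm of $\partial_zf$ along the trajectories, then (2) holds with $\lambda_1=\lambda_2=L$. It also holds if the two largest eigenvalues $s_1\ge s_2$ of the symmetric part of $\partial_zf$ satisfy $s_1\le\lambda_1$ and $s_1+s_2\le\lambda_1+\lambda_2$ along them.

The next assumption is used only for the smaller bound.

**Assumption 3** (Switching). If $u\in\mathcal U$, then holding any $v\in U$ for any length of time and then running $u$ gives a signal in $\mathcal U$. Moreover, one of the following holds.

- (i) $\mu\ge\lambda_1/2$, and each $z\in Q$ has some $v\in U$ with $f(z,v)\ne0$.
- (ii) $f(z,U)$ spans $\mathbb R^n$ for each $z\in Q$.

The inequality in (i) is automatic under Assumption 2(b).

## 3 Slab Lemma

In this section, we find a slab of states that follow a given reference trajectory. Recurrence of that trajectory plays no role here.

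**Lemma 1** (Slab Lemma). *Under Assumptions 1 and 2, there are $c>0$ and $b\ge1$ with the following property. Let $T\ge1$ be an integer, $0<\varepsilon\le1$, and $\gamma=c\varepsilon T^{-b}$. For each $q$ there are a unit vector $\nu_q$ and numbers $a_1\ge a_2\ge e^{\mu T}$ with*
$$a_1\lesssim Te^{\lambda_1T},\qquad a_1a_2\lesssim Te^{(\lambda_1+\mu)T},\tag{3}$$
*such that $|z-q|\le\gamma/a_2$ and $|\nu_q\cdot(z-q)|\le\gamma/a_1$ imply $|\xi(z,u_q,t)-\xi(q,u_q,t)|\le\varepsilon$ on $[0,T]$.*

*Proof.* Stack the matrices $e^{\mu(T-j)}\Phi_q(j,0)$, $j=0,\dots,T$, into one matrix $M$. Let $a_1\ge a_2$ be its two largest singular values and $\nu_q$ a top right singular vector. The block $j=0$ gives $a_2\ge e^{\mu T}$.

Each row has norm $\lesssim e^{\lambda_1T}$, which bounds $a_1$. Take rows from blocks $i\le j$. Since $\Phi_q(j,0)=\Phi_q(j,i)\Phi_q(i,0)$, their exterior product has norm
$$\lesssim e^{\mu(2T-i-j)}e^{(\lambda_1+\lambda_2)i}e^{\lambda_1(j-i)}\le e^{(\lambda_1+\mu)T}.$$
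By the Cauchy–Binet formula, $a_1^2a_2^2$ is at most the sum of the squares of these norms. This proves (3).

For $z$ as in the statement, $|M(z-q)|^2\le2\gamma^2$. Using (2) between integer times, we get
$$|\Phi_q(t,0)(z-q)|\le E(t):=C_1\gamma e^{-\mu(T-t)}\qquad(0\le t\le T).$$
In case (a), this finishes the proof with $b=1$.

In case (b), let $\Delta(t)$ be the difference of the two trajectories. As long as $|\Delta|\le2E\le1$, variation of constants and $r\mu\ge\lambda_1$ give
$$|\Delta(t)-\Phi_q(t,0)(z-q)|\lesssim\gamma^r\int_0^te^{\lambda_1(t-s)-r\mu(T-s)}\,ds\le\gamma^rTe^{-\mu(T-t)}.$$
With $b=1/(r-1)$ and $c$ small, the left side is at most $E(t)/2$. By continuity, $|\Delta|\le2E\le\varepsilon$ on all of $[0,T]$. ∎

## 4 Covering Lemmas

In this section, we count the slabs needed to cover a set when each point comes with its own hyperplane.

### 4.1 An incidence dichotomy

Let $k\ge1$ and $m=k-1$. A *triple* in dimension $k$ is $\omega=(x,y,p)\in\mathbb R^m\times\mathbb R\times\mathbb R^m$. It represents the point $(x,y)$ and the hyperplane of slope $p$ through that point. The height of the point of $\omega$ above the hyperplane of $\omega'$ is
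$$D(\omega,\omega')=y-y'-p'\cdot(x-x').$$
A *box of height $h$* is a set
$$\{|x-x_0|_\infty\le s,\quad|p-p_0|_\infty\le h/s,\quad|y-y_0-p_0\cdot(x-x_0)|\le h\},\qquad s>0.$$
The map
$$\omega\mapsto\Big(\frac{x-x_0}s,\ \frac{y-y_0-p_0\cdot(x-x_0)}h,\ \frac{s(p-p_0)}h\Big)\tag{4}$$
sends this box onto $[-1,1]^{2k-1}$ and divides $D$ by $h$. In particular, $|D|\lesssim h$ on pairs from the box.

Let $\pi$ be a probability measure on a fixed bounded set of triples. Let $\alpha(t)$ be the largest probability that $(x,y)$ lies in a given cube of side $t$. Define $\beta(t)$ in the same way for $(p,y-p\cdot x)$. For smooth, compactly supported $\chi$ with integral 1, put
$$B_\chi(t)=t^{-1}\iint\chi(D/t)\,d\pi\,d\pi.$$

**Lemma 2** (High–low inequality). *Let $k\ge2$ and $0<\eta<1$. Suppose that $\alpha(t)\beta(t)\le A^2t^{k+1+2\eta}$ for $t_0\le t\le1$. For any two fixed kernels $\chi,\psi$ as above, $|B_\chi(t)-B_\psi(t_0)|\lesssim At^\eta$ on this range.*

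*Proof.* Let $\varrho$ be the law of $D$ under $\pi\times\pi$. We claim that, for $R\ge1$,
$$\int_{R\le|\zeta|\le2R}|\hat\varrho(\zeta)|\,d\zeta\lesssim R^{(k+1)/2}\sqrt{\alpha(1/R)\beta(1/R)}.\tag{5}$$
On the line, the Dirac mass at 0 equals $\mathbf 1_{[0,1]}+\frac d{dt}\big[(1-t)\mathbf 1_{[0,1]}\big]$. Take tensor products, rescale by $1/R$, and convolve with the law of $(x,y)$. This writes that law as $\sum_{a\in\{0,1\}^k}R^{-|a|}\partial^aF_a$. The $F_a$ have bounded support, $\|F_a\|_1\le1$ and $\|F_a\|_\infty\le R^k\alpha(1/R)$. Hence $\|F_a\|_2^2\le R^k\alpha(1/R)$. Decompose the law of $(p,b)=(p,y-p\cdot x)$ in the same way.

Write $|\hat\varrho|$ as $\hat\varrho$ times a unimodular function and integrate by parts. The derivatives produce polynomials in $\zeta/R$, $1/R$, $x$ and $p$, all of which are bounded. So the left side of (5) is a sum of boundedly many terms
$$\int_{R\le|\zeta|\le2R}\varsigma(\zeta)\int F(x,y)G(p,b)\,e^{-2\pi i\zeta(y-b-p\cdot x)}\,dx\,dy\,dp\,db\,d\zeta,$$
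with $|\varsigma|\lesssim1$, $\|F\|_2^2\lesssim R^k\alpha(1/R)$ and $\|G\|_2^2\lesssim R^k\beta(1/R)$. The kernel $e^{2\pi i\zeta p\cdot x}$ has operator norm $|\zeta|^{-m/2}$ on $L^2(\mathbb R^m)$. Cauchy–Schwarz in $\zeta$ and Plancherel in $y$ and $b$ bound each term by a constant times $R^{-m/2}\|F\|_2\|G\|_2$. This proves (5).

Next,
$$|\hat\chi(t\zeta)-\hat\psi(t_0\zeta)|\lesssim\min\{t|\zeta|,\ 1,\ (t_0|\zeta|)^{-k-1}\}.$$
The right side of (5) is at most $AR^{-\eta}$ for $R\le1/t_0$. For larger $R$ it is at most $At_0^\eta(t_0R)^{(k+1)/2}$, because $\alpha$ and $\beta$ are monotone. Sum over dyadic $R$. The range $|\zeta|\le1$ contributes $O(t)$, and $A\gtrsim1$. ∎

**Lemma 3.** *Let $N\ge2$. To each $Z=(i,j)\in\mathbb Z_{\ge0}^2$ with $|Z|:=i+j<N$, assign an integer $s(Z)\in[1,N-|Z|]$. A walk starts at the origin and adds $(s(Z),0)$ or $(0,s(Z))$, with equal probabilities, until $|Z|=N$. Its expected number of visits to any set $E\subset\{|Z|<N\}$ is at most $(20N|E|/\log N)^{1/2}$.*

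*Proof.* Run two independent copies, always moving one with the smaller value of $|Z|$. If both visit a point, they occupy it simultaneously at some stage. Let $v$ be the difference of their values of $i-j$. Each step changes $v$ by $\pm s$ with equal probabilities, and the step sizes sum to $2N$. Put
$$\phi(v)=\sum_{0\le a\le\log N}\min\{|v|,2^a\}\le2N.$$
A step from $v=0$ increases $\phi$ by at least $\log N$.

In any other step, a summand can decrease in expectation only if $|v|-s<2^a<|v|+s$, and then by at most $\min\{s,2^a\}$. Those with $2^a\le4s$ lose at most $8s$ in total, and there is at most one other. So the expected change of $\phi$ is at least $-9s$.

The expected number of steps from $v=0$ is therefore at most $20N/\log N$. This also bounds the expected number of common points, which is $\sum_{|Z|<N}\Pr(Z\text{ is visited})^2$. Cauchy–Schwarz finishes the proof. ∎

**Lemma 4** (Dichotomy). *Let $k\ge1$, $0<\eta<1$ and $\sigma=(k+1)/2+\eta$. There is $c>0$ such that, for every $0<h\le1$ and every finitely supported probability measure $\pi$ on $[-1,1]^{2k-1}$, one of the following holds.*

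1. *Some box of height $h$ has mass at least $ch^\sigma$.*
2. *Some $\omega'$ in the support satisfies $\pi\{\omega:-2h\le D(\omega,\omega')\le-h\}\ge ch^\sigma$.*

*Proof.* The first alternative is immediate if $k=1$ or if $h$ is bounded below. So suppose that $k\ge2$ and that, along a sequence $h\to0$, all the masses in both alternatives are below $h^\sigma$.

Put $\eta_0=\eta/3$ and $\sigma_0=(k+1)/2+\eta_0$. Fix an integer $K\ge(\sigma_0+2)/\eta_0$, and then a large integer $N$. Let $w$ be the power of two with $w^N\le h<(2w)^N$. The symbols $\approx$, $\lessapprox$, $\gtrapprox$ allow factors $w^{o(1)}$.

*Step 1: uniformization.* Let $0\le i,j\le N$ and $0\le l\le i+j$. A *cell of type $(i,j,l)$* is specified by:

- a dyadic cube $I\ni x$ of side $w^i$, with corner $x_I$;
- a dyadic cube $J\ni p$ of side $w^j$, with corner $p_J$;
- a dyadic interval of length $w^l$ containing the height $y-p_J\cdot(x-x_I)$.

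Suppose $(i,j,l)\le(i',j',l')$ coordinatewise. On a pair of finer cubes, the two height functions differ by a constant plus $O(w^{i'+j})=O(w^l)$. So a finer cell meets $O(1)$ coarser cells.

There are a fixed number $n_0$ of types, each with $w^{-O(1)}$ cells. Discard all cells with mass below a sufficiently high power of $w$. By pigeonholing, there is a set of mass $\vartheta\ge(\log(1/w))^{-O(1)}$ such that all cells of a given type $e$ that meet it have original mass in a single range $[m_e,2m_e)$. Within this set, repeatedly delete any cell of type $e$ whose remaining mass is below $\vartheta m_e/(2n_0)$. At most $1/m_e$ cells of type $e$ are deleted, so mass at least $\vartheta/2$ survives.

Replace $\pi$ by its normalized restriction to the survivors, and pass to a subsequence. Every occupied cell of type $(i,j,l)$ then has mass $\approx w^{F(i,j,l)}$, for some numbers $F(i,j,l)$. Put $g(i,j)=F(i,j,i+j)$. Counting cells gives $g(0,0)=0$ and shows that a unit step in $i$ or $j$ increases $g$ by at most $k$. A cell of type $(i,j,N)$ with $i+j=N$ lies in a box of height $h$, so
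$$g(Z)\ge\sigma N\quad\text{when }|Z|=N.\tag{6}$$

Define $\Theta(i,j)=F(i,j+K,i+j)-g(i,j)$. The slopes in an occupied cell of type $(i,j,i+j)$ meet $\approx w^{-\Theta(i,j)}$ dyadic cubes of side $w^{j+K}$. Hence $0\le\Theta\le mK$, and $\Theta$ is nonincreasing in $i$. Subdividing height intervals gives
$$g(i,j+K)\le g(i,j)+\Theta(i,j)+K.\tag{7}$$
Call $Z=(i,j)$, with $|Z|<N$, *exceptional* if $|Z|\ge N-K$ or $\Theta(i,j)-\Theta(i+K,j)\ge1$. These differences sum to at most $mK^2$ in each row. So there are at most $(mK^2+K)N$ exceptional points.

*Step 2: choice of scale.* Call an integer $s\in[1,N-|Z|]$ *cheap* at $Z=(i,j)$ if
$$\tfrac12\big(g(i+s,j)+g(i,j+s)\big)-g(i,j)\le\sigma_0s.$$
Run the walk of Lemma 3 with $s=1$ at exceptional points and a cheap $s$ elsewhere. Stop when $|Z|=N$, or at a nonexceptional point with no cheap step.

For large $N$, Lemma 3 bounds the expected number of exceptional steps by $\eta_0N/k$. The other steps do not increase $g(Z)-\sigma_0|Z|$ in expectation. So some stopping point $Z=(i,j)$ satisfies
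$$g(Z)\le\sigma_0|Z|+\eta_0N.\tag{8}$$
By (6), $|Z|<N$. Thus $Z$ is nonexceptional and has no cheap step.

*Step 3: initial estimate.* Take an occupied cell $R$ of type $(i,j,i+j)$. Let $Y$ be its union with a sufficiently large, fixed number of vertical neighbors, so that $\pi(Y)\approx w^{g(Z)}$.

Fix $\omega\in R$ in the support. The slopes in its cell of type $(i+K,j,i+j+K)$ meet $\approx w^{-\Theta(i+K,j)}$ cubes of side $w^{j+K}$. For each such cube, choose a triple $\omega''$ of the support that lies in this cell and has its slope in the cube. Take the cell of type $(i,j+K,i+j+K)$ containing $\omega''$. The cells so obtained are disjoint and lie in $Y$. Every $\omega'$ in one of them satisfies $|D(\omega,\omega')|\lesssim w^{|Z|+K}$, because
$$D(\omega,\omega')=D(\omega,\omega'')+D(\omega'',\omega')+(p''-p')\cdot(x-x'').$$

Condition $\pi$ on $Y$ and rescale as in (4), dividing $D$ by $w^{|Z|}$. For a suitable $\chi\ge0$, (7) gives
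$$B_\chi(w^K)\gtrapprox w^{-K-\Theta(i+K,j)+g(i,j+K)-g(i,j)}\ge w^{\Theta(i,j)-\Theta(i+K,j)}\ge w.$$

*Step 4: passage to the fine scale.* For the rescaled measure and integers $0\le s\le N-|Z|$,
$$\alpha(w^s)\lessapprox w^{g(i+s,j)-g(Z)},\qquad\beta(w^s)\lessapprox w^{g(i,j+s)-g(Z)}.$$
Indeed, the relevant events are covered by $O(1)$ cells of types $(i+s,j,|Z|+s)$ and $(i,j+s,|Z|+s)$, respectively.

Since no step is cheap, Lemma 2 applies with exponent $\eta_0$, with $t_0=h/w^{|Z|}\le w^K$, and with $A\lessapprox w^{-\sigma_0}$. Its error at $t=w^K$ is $\lessapprox w^{K\eta_0-\sigma_0}\le w^2$. Choose $\psi\ge0$ supported in $[-2,-1]$. Then $B_\psi(t_0)\gtrapprox w$.

Undo the rescaling and average over $\omega'$. By (8) and $\sigma_0\ge1$, some $\omega'$ in the support satisfies
$$\pi\{-2h\le D(\cdot,\omega')\le-h\}\gtrapprox w^{g(Z)+1+N-|Z|}\ge w^{(\sigma_0+\eta_0)N+1}.$$
If $\eta_0N>1$, this exceeds $h^\sigma$ by a power of $w$, which is a contradiction. ∎

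### 4.2 Slabs and layers

Switching will let us move a slab in one direction only. We therefore also consider one-sided *layers*.

**Lemma 5.** *Let $X$ be a finite subset of a fixed bounded set of triples in dimension $n$, and let $0<\delta\le1$. Then $X$ is covered by sets $\{-s\le D(\cdot,\omega')\le\delta\}$, with $\omega'\in X$ and $\delta\le s\lesssim1$, whose total cost $\sum s/\delta$ is $\lesssim\delta^{-n/2}$.*

*Proof.* Let $V$ be the maximum of the affine functions whose graphs are the hyperplanes of $X$. At each $x$, choose a maximizing function $\ell_x$, with slope $p(x)$. Then
$$0\le V(x)-\ell_{x'}(x)\le(p(x)-p(x'))\cdot(x-x')\le\tfrac14|x+p(x)-x'-p(x')|^2.$$
Group the values $x+p(x)$ into sets of diameter $\sqrt s$. This yields $O(s^{-(n-1)/2})$ hyperplanes whose maximum is at least $V-s$ at all points of $X$.

Each point has depth $V(x)-y$ between 0 and a constant. For $s=\delta,2\delta,4\delta,\dots$, the layers $\{-2s\le D\le\delta\}$ of the chosen hyperplanes cover the points with depth in $(s,2s]$. For $s=\delta$ they also cover all smaller depths. The cost at scale $s$ is $\lesssim s^{-(n-1)/2}s/\delta\le s^{1/2}\delta^{-n/2}$. Sum over $s$. ∎

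**Lemma 6** (Covering Lemma). *Let $P\subset\mathbb R^n$ have diameter at most $\rho$, and assign a unit vector $\nu_q$ to each $q\in P$. Let $0<\delta\le\rho$ and $\eta>0$.*

1. *$P$ is covered by $\lesssim(\rho/\delta)^{(n+1)/2+\eta}$ slabs $\{|\nu_q\cdot(z-q)|\le\delta\}$ with $q\in P$.*
2. *Suppose $\theta_q:=\nu_q\cdot e\ge0$ for a fixed unit vector $e$. Then $P$ is covered by layers $\{-s\le\nu_q\cdot(z-q)\le\delta\}$, with $q\in P$ and $\delta\le s\lesssim\max\{\rho\theta_q,\delta\}$, of total cost $\sum s/\delta\lesssim(\rho/\delta)^{n/2+\eta}$.*

*Proof.* Rescale to $\rho=1$, and in part 2 make $e$ a coordinate axis. After halving $\delta$, it suffices to cover a $\delta$-net of $P$, which has $O(\delta^{-n})$ points. Logarithmic factors will be absorbed by decreasing $\eta$.

Split the net according to the index and sign of the largest coordinate of $\nu_q$. Call that coordinate $y$, and orient it so that the component $\nu_{q,y}$ is positive. The points become triples with $|p|_\infty\le1$, and $\nu_q\cdot(z-q)=\nu_{q,y}D$.

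For part 1, apply Lemma 4 to the uniform measure on the uncovered points, with $h$ a small multiple of $\delta$. In either alternative, one slab covers a fraction $\gtrsim\delta^{(n+1)/2+\eta}$ of them. Repeat $O(\delta^{-(n+1)/2-\eta}\log(2/\delta))$ times.

For part 2, if $e$ is parallel to the $y$-axis, then $\theta_q\ge1/\sqrt n$ and Lemma 5 applies. Otherwise let $e$ be the $x_1$-axis, so that $|p_1|\le\sqrt n\,\theta_q$. Split into $O(\log(2/\delta))$ classes according to the dyadic size of $\max\{\theta_q,\delta\}$. In one class, choose $h\ge\delta$ comparable to this size, with $|p_1|\le h$ throughout. If $h\ge1$, Lemma 5 again applies.

Otherwise, delete the coordinates $x_1$ and $p_1$. This changes $D$ by at most $h$. Apply Lemma 4 in dimension $n-1$ to the image of the uniform measure on the uncovered points.

- In the second alternative, a fraction $\gtrsim h^{n/2+\eta}$ of these points has $-3h\le D\le0$ relative to one hyperplane. One layer of cost $3h/\delta$ covers them.
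- In the first alternative, such a fraction projects into one box. Apply (4), keep $x_1$, and replace $p_1$ by $p_1/h$. The triples become bounded, and $D$ is divided by $h$. Lemma 5 covers them with layers of depth $\lesssim h$ at cost $\lesssim(h/\delta)^{n/2}$.

In both cases the cost is $\lesssim(h/\delta)^{n/2}$. Repeating $O(h^{-n/2-\eta}\log(2/\delta))$ times covers the class. ∎

## 5 Recurrence entropy bounds

In this section, we combine Lemmas 1 and 6. We state the count in a form that also serves the algorithm.

A *codeword* holds a constant input for a time in $[0,1]$ and then runs a reference signal $u_q$. It *$(T,\varepsilon)$-serves* $z$ if the state moves by at most $\varepsilon$ during the hold, and afterwards stays within $\varepsilon$ of $\xi(q,u_q,\cdot)$ for $T$ units of time.

**Proposition 1.** *Let Assumption 2 hold. Let each point of a set $P$ have a reference trajectory satisfying the boundedness condition and (2). Let $0\le d\le n$ and $0<\ell\le1$, and suppose that $P$ can be covered by $C_2(\ell/\rho)^d$ sets of diameter $\rho$ for each $\rho\le\ell$.*

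*Take $\kappa=(n+1)/2$, or take $\kappa=n/2$ if Assumption 3 holds on a fixed compact set containing $P$. For $\eta>0$, $0<\varepsilon\le\ell$ and integer $T\ge1$, there are*
$$\lesssim(\ell/\varepsilon)^de^{(\Gamma(d,\kappa)+\eta)T}$$
*codewords that together $(T,\varepsilon)$-serve $P$. The constant is independent of $\ell$, $\varepsilon$ and $T$. No hold is needed when $\kappa=(n+1)/2$.*

*Proof.* Split $P$ into $O(T^2)$ classes on which the numbers of Lemma 1 satisfy $A_i\le a_i<2A_i$, with $A_1\ge A_2$ powers of two. Fix a class and put $\rho=c_1\gamma/A_2$ and $\delta=c_1\gamma/A_1$, where $c_1$ is a small constant.

If $d\le\kappa$, cover the class by sets of diameter $\delta$. Each is served by one reference signal.

If $d>\kappa$, cover the class by sets of diameter $\rho$. We claim that each such set needs $\lesssim(\rho/\delta)^{\kappa+\eta'}$ codewords, for any $\eta'>0$. For $\kappa=(n+1)/2$ this is Lemma 6(1).

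For $\kappa=n/2$, fix a point $q_0$ of the set. For $z$ in the set and $0\le t\lesssim\rho$,
$$\xi(z,v,t)=z+tf(q_0,v)+O(\rho t).\tag{9}$$
The constants below do not depend on $c_1$.

*Under Assumption 3(i),* compactness gives $v$ with $|f(q_0,v)|\gtrsim1$. Let $e$ be the direction of this vector, orient the $\nu_q$ so that $\theta_q\ge0$, and apply Lemma 6(2). Since $A_2\ge e^{\mu T}/2$ and $2\mu\ge\lambda_1$, (3) gives $\rho^2/\delta\lesssim\gamma T\lesssim1$. So the error in (9) is $O(\delta)$.

Consider a layer of depth $s$ based at $q$. If $\rho\theta_q\le\delta$, its points are already within $O(\delta)$ of the hyperplane of $q$. Otherwise, hold $v$ for multiples of $\delta/\theta_q$, up to time $O(s/\theta_q)=O(\rho)$. There are $O(s/\delta)$ such durations. Each point of our set in the layer is brought within $O(\delta)$ of the hyperplane by one of them.

*Under Assumption 3(ii),* compactness lets us split the set into $O(1)$ parts. Each part has a single $v$ such that, after orientation, $\nu_q\cdot f(q_0,v)\gtrsim1$ for all its points $q$. Apply Lemma 6(2) to each part. For small $c_1$, the derivative of $\nu_q\cdot\xi(z,v,t)$ lies between two positive constants for $t\lesssim\rho$. So $O(s/\delta)$ durations, spaced by $\delta$, again suffice for a layer of depth $s$.

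In both cases the hold moves the state by $O(\rho)$. For small $c_1$, this is at most $\varepsilon$, and the state ends in the slab of Lemma 1 at $q$. Summing the costs proves the claim.

With $\kappa'=\min\{d,\kappa\}$, a class therefore needs
$$\lesssim(\ell/\gamma)^dA_1^{\eta'}A_1^{\kappa'}A_2^{d-\kappa'}=(\ell/\gamma)^dA_1^{\eta'}A_1^{2\kappa'-d}(A_1A_2)^{d-\kappa'}$$
codewords. The last two exponents are nonnegative, because $d\le n\le2\kappa$. Now apply (3), use the identity
$$(2\kappa'-d)\lambda_1+(d-\kappa')(\lambda_1+\mu)=\Gamma(d,\kappa),$$
take $\eta'$ small, and absorb the powers of $T$. ∎

**Theorem 1** (Upper bound). *Under Assumptions 1 and 2,*
$$h_{\rm rec}(\tau,Q)\le\frac{\Gamma(\dim_FQ,\frac{n+1}2)}{\ln2}\le\frac{(n+1)\lambda_1+(n-1)\mu}{2\ln2}.\tag{10}$$
*If Assumption 3 also holds, then*
$$h_{\rm rec}(\tau,Q)\le\frac{\Gamma(\dim_FQ,\frac n2)}{\ln2}\le\frac{n(\lambda_1+\mu)}{2\ln2}.\tag{11}$$

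*Proof.* Apply Proposition 1 with $P=Q$ and $\ell=1$. Take $d=n$ if $\dim_FQ=n$, and any $d\in(\dim_FQ,n]$ otherwise.

A served trajectory lies in $N_\varepsilon(Q)$ during the hold. Afterwards it lies there whenever the reference trajectory is in $Q$. So it is $(T,\varepsilon,\tau,Q)$-recurrent. Let $T\to\infty$, then $\eta\to0$ and $d\to\dim_FQ$. The second inequalities hold because $\Gamma$ is nondecreasing in $d$. ∎

We will compare (11) with the volume bound of [1, Theorem 4], in the following special case. If $Q$ has positive volume and $\operatorname{div}_zf\equiv\Delta$, then
$$h_{\rm rec}(\tau,Q)\ge\Delta/\ln2.\tag{12}$$
Indeed, the speed is bounded near $Q$. So a $(T,\varepsilon,\tau,Q)$-recurrent trajectory lies in $N_{2\varepsilon}(Q)$ at one of a fixed finite set of times in $[T-\tau-1,T]$, whose size does not depend on $T$. By Liouville's formula, one signal works on a set of volume $O(e^{-\Delta T})$.

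**Corollary 1.** *Let $n=2$, let $Q$ have positive area, and let $\operatorname{div}_zf\equiv\Delta>0$. Suppose that $\partial_zf$ is locally Lipschitz in $z$, uniformly in $u$. Suppose also that a bounded family of recurrent trajectories, one from each point of $Q$, satisfies $\|\Phi_q(t,s)\|\le C_0e^{2\Delta(t-s)/3}$. If all piecewise continuous inputs are allowed and no point of $Q$ is an equilibrium for every input, then $h_{\rm rec}(\tau,Q)=\Delta/\ln2$.*

*Proof.* Areas grow exactly at rate $\Delta$. Use (11) with $\lambda_1=2\Delta/3$ and $\lambda_2=\mu=\Delta/3$, together with (12). ∎

**Example 1.** Consider
$$\dot z_1=az_1+\sin z_2+u_1,\qquad\dot z_2=az_2+\sin z_1+u_2,\qquad a\ge3,$$
with piecewise continuous inputs in any compact $U$ having at least two points. The divergence is $2a$, and lengths grow at rate at most $a+1\le4a/3$. So every compact controlled $\tau$-recurrent set of positive area has entropy exactly $2a/\ln2$. If the origin is interior to $Q$, the right side of (1) is at least $2(a+1)/\ln2$.

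## 6 Sharpness of the bounds

In this section, we show that the rightmost bound in (10) is always attained, and that the one in (11) is attained when $\mu=\lambda_2$.

**Theorem 2** (Sharpness). *Fix $n\ge2$, $\tau>0$, $\lambda_1>0$, $0\le\lambda_2\le\lambda_1$, and either regularity class of Assumption 2.*

1. *There are a system in that class and a compact set $Q$ satisfying Assumption 1, with $\mathcal U$ consisting of all signals constant on each $[k\tau,(k+1)\tau)$, such that*
$$h_{\rm rec}(\tau,Q)=\frac{(n+1)\lambda_1+(n-1)\mu}{2\ln2}.$$
2. *If $\mu=\lambda_2$, there are a system and a set satisfying Assumptions 1–3 with $h_{\rm rec}(\tau,Q)=n(\lambda_1+\mu)/(2\ln2)$.*

*Proof.* For part 2, take $\dot z=\frac{\lambda_1+\lambda_2}2(z+u)$ with all piecewise continuous inputs, let $Q$ and $U$ be the unit ball, and use (11) and (12).

For part 1, it suffices by Theorem 1 to prove the lower bound. Write $z=(x,y)\in\mathbb R^{n-1}\times\mathbb R$ and $\Gamma=\Gamma(n,\frac{n+1}2)$.

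*Step 1: arithmetic configurations.* Take a totally real number field of degree $\ell\ge2$, embedded in $\mathbb R$. Let $\mathcal O(M)$ be the set of its integers whose conjugates all have modulus at most $M$. For $v\in\mathcal O(M)^{n-1}$ and trace-zero $a\in\mathcal O(M^2)$, form the triple
$$x=\frac vM,\qquad y=\frac{v\cdot v+a}{2nM^2},\qquad p=\frac v{nM}.$$
These triples satisfy $|x|_\infty,|y|,|p|_1\le1$. Counting lattice points shows that there are $\asymp M^{(n+1)\ell-2}$ of them. For two distinct triples,
$$2nM^2D(\omega,\omega')=(v-v')\cdot(v-v')+a-a'.$$
This has positive trace if $v\ne v'$, and equals $a-a'\ne0$ otherwise.

A nonzero algebraic integer has norm at least 1 in modulus. If its conjugates are $O(M^2)$, its own modulus is therefore $\gtrsim M^{-2(\ell-1)}$. Hence, for some $t\asymp M^{-2\ell}$:

- (P1) $|D(\omega,\omega')|\ge t$ for distinct triples.
- (P2) For each occurring slope $p$, any two values of $y'-p\cdot x'$ are equal or at least $t$ apart.

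The real subfields of cyclotomic fields give arbitrarily large $\ell$. We thus obtain sets $X_j$ of size $t_j^{-(n+1)/2+o(1)}$ satisfying (P1) and (P2), with $t_j\to0$ as fast as we wish.

If $\mu<\lambda_1$, define $T_j$ by $t_j=e^{-(\lambda_1-\mu)T_j}$ and arrange that $T_j\ge j^3$. If $\mu=\lambda_1$, instead take $X_j=\{0\}$, $t_j=1$ and $T_j=j^3$. Put $\rho_j=e^{-\mu T_j}$ and $\delta_j=\rho_jt_j=e^{-\lambda_1T_j}$.

*Step 2: initial states.* Let $s>0$ be small and $s_j=2^{-j}s$ for $j\ge1$. Let $K_j$ consist of the points
$$q=(x_q,y_q)=(0,1+100s_j)+s_j\big(c+\rho_j(x,y)\big),$$
where $c\in10\rho_j\mathbb Z^n\cap[0,1]^n$ and $(x,y,p)\in X_j$. Give $q$ the slope $p_q=p$. Then $|K_j|\ge e^{(\Gamma-o(1))T_j}$.

A *column* of $K_j$ is obtained by fixing the first $n-1$ coordinates of $c$. Within a column, (P1) and (P2) hold with separation $s_j\delta_j$. The $x$-coordinates of different columns are at least $8s_j\rho_j$ apart.

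Call $\mu=\lambda_2>0$ *Case I*, and call the remaining possibilities *Case II*. Set
$$\varphi_q(x)=y_q+p_q\cdot(x-x_q)+w_q(x),\qquad\delta_j'=s_j^3\delta_j.$$
In Case I, take $w_q=0$.

In Case II, $w_q$ is a sum over the columns of $K_j$ that do not contain $q$. Each term is $0$ or $2\delta_j'$ times a rescaled fixed bump function. The bump equals 1 on the column's $x$-cube of radius $s_j\rho_j$ and is supported in the doubled cube. By (P2) and $4\delta_j'\le s_j\delta_j$, one of the two choices makes $|y-\varphi_q(x)|\ge\delta_j'$ at every point of that column. Make that choice.

If $\mu=0$, there is only one column, so $w_q=0$. Otherwise, in Case II, $\delta_j=\rho_j^r$. The gradients $\nabla w_q$ are then uniformly bounded, and their $(r-1)$-Hölder seminorms are $O(s_j^{3-r})$.

We also admit the limit point $q=(0,1)$, with any slope $|p|_1\le1$ and $w_q=0$. The offsets $100s_j$ ensure that $|y-\varphi_q(x)|\ge s_j$ on $K_j$ whenever $q\notin K_j$.

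*Step 3: the system.* Let $U$ consist of all these pairs $(q,p)$ and an isolated *idle* input. This set is compact. Put $\vartheta=1$ in Case I and $\vartheta=0$ in Case II. The dynamics are
$$\text{idle:}\quad\dot x=\vartheta\lambda_2x,\quad\dot y=\lambda_1y;$$
$$(q,p):\quad\dot x=-\frac{\vartheta x_q}\tau,\quad\dot y=-\frac{\varphi_q(x)+\vartheta\,p\cdot x_q/2}\tau.$$
One period of the input $(q,p)$ maps $(x,y)$ to $(x-\vartheta x_q,\ y-\varphi_q(x))$. The separation of the points gives $\sup|w_q-w_{q'}|\lesssim|q-q'|$. So $f$ is locally Lipschitz and belongs to the required regularity class.

Let $Q_0=\{0\}$ in Case I and $Q_0=[-s,s]^{n-1}\times\{0\}$ in Case II. Put
$$Q=Q_0\cup\{(0,1)\}\cup\bigcup_jK_j.$$
Points of $Q_0$ are equilibria of the idle input. Every other point of $Q$ reaches $Q_0$ in one period under its own input, and can then idle. These trajectories satisfy Assumption 1.

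*Step 4: recurrence forces the input.* Let $0<\varepsilon\le s$, and consider a $(T,\varepsilon,\tau,Q)$-recurrent trajectory from $z=(x,y)\in K_j$, with $T$ large. Call a time a *visit* if the state is then in $N_\varepsilon(Q)$. At a visit, the $y$-coordinate is within $O(s)$ of 0 or 1.

Every time in $[0,T]$ is at most $\tau$ after a visit, so $x(t)=O(s)$ throughout. Hence $\dot y=-(1+O(s))/\tau$ during non-idle periods. Let $\theta=\frac12\min\{1,e^{\lambda_1\tau}-1\}$.

If the first period were idle, then on $[\theta\tau,(1+\theta)\tau]$ we would have
$$y(t)\ge\min\{e^{\lambda_1\theta\tau},1+\theta\}-O(s).$$
For small $s$, this interval would contain no visit. So the first input is some $(q,p)$, and $y(\tau)=O(s)$.

Suppose that $y(k\tau)=O(s)$ and $(k+2)\tau\le T$. A non-idle input in period $k$ would give $y(t)\le-\theta/2$ on $[(k+\theta)\tau,(k+1+\theta)\tau]$, again excluding a visit. So this period is idle, and its visit is to $N_\varepsilon(Q_0)$. Thus $|y(k\tau)|\le\varepsilon$, and in Case I also $|x(k\tau)|\le\varepsilon$. Moreover, $|y((k+1)\tau)|\le e^{\lambda_1\tau}s$, so the induction continues with a fixed constant.

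Taking the last admissible $k$, we obtain
$$|y-\varphi_q(x)|\le\varepsilon e^{-\lambda_1(T-4\tau)},\qquad\text{and in Case I}\quad|x-x_q|\le\varepsilon e^{-\lambda_2(T-4\tau)}.$$
Take $T=(1+1/j)T_j$ with $j$ large. Since $T_j\ge j^3$, these bounds are below $\delta_j'$ and $s_j\rho_j$, respectively. Step 2 then forces $q=z$.

Each signal therefore works for at most one point of $K_j$. So $r_{\rm rec}(T,\varepsilon,\tau,Q)\ge e^{(\Gamma-o(1))T}$ along this sequence of times. ∎

**Remark 2.** In part 1, no point of $Q$ is an equilibrium for all inputs. So the switching requirement cannot be removed from Assumption 3(i) when $\mu<\lambda_1$.

Even with unrestricted inputs, a single unstable direction can cost an amount proportional to the dimension.

**Example 2.** Let $\lambda>0$ and consider $\dot x=0$, $\dot y=\lambda(y-p\cdot x+b)$ with $x\in\mathbb R^{n-1}$. Allow all piecewise continuous inputs in the convex set
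$$U=\{(p,b):|p|\le1,\ |p|^2/2\le b\le1\}.$$
Each point of $Q=\{|x|\le1,\ -\frac12\le y-\frac{|x|^2}2\le0\}$ is an equilibrium for the input $(x,|x|^2-y)$. For every input, the Lyapunov exponents are $\lambda,0,\dots,0$.

Given a signal $u$, put $(\bar p,\bar b)=\int_0^\infty\lambda e^{-\lambda t}u(t)\,dt\in U$. Recurrence up to time $T$ from $(x,|x|^2/2)$ requires
$$\tfrac12|x-\bar p|^2\le\tfrac12|x|^2-\bar p\cdot x+\bar b\lesssim e^{-\lambda T}.$$
So at least a constant times $e^{(n-1)\lambda T/2}$ signals are needed. Together with (10), this gives
$$\frac{(n-1)\lambda}{2\ln2}\le h_{\rm rec}(\tau,Q)\le\frac{(n+1)\lambda}{2\ln2}$$
for every $\tau\ge0$. For $n\ge4$, the entropy exceeds $\lambda/\ln2$.

## 7 Algorithm for enforcing recurrence at the improved bit rate

In this section, a sensor that measures the state exactly sends bits to the controller over a noiseless channel, as in [1]. We keep the shrinking uncertainty balls of [1] and replace the grids by the codewords of Proposition 1.

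**Assumption 4.** We have $\tau>0$, and $\mathcal U$ is closed under concatenation. For some $\varepsilon^*>0$, each point of $N_{\varepsilon^*}(Q)$ can be steered into $Q$ within time $\tau$, along trajectories that stay in a common bounded set.

The steering condition is implied by [1, Assumption 2]. That assumption also requires a Lipschitz return time and that the distance to $Q$ never exceed its initial value.

### 7.1 Algorithm description

Give each point of $N_{\varepsilon^*}(Q)$ the reference trajectory that first enters $Q$ and then follows Assumption 1. This changes only the bounded set and the constant $C_0$ in (2).

Fix $\alpha\ge0$, an integer $T>2\tau$, and a small $r_0>0$. Put $r_i=r_0e^{-\alpha(T+1)i}$. The sensor first identifies a ball $B(c_0,r_0)$ containing the state, from a fixed finite cover of $Q$ with centers in $Q$. Block $i$ starts at a time $t_i$, with $t_0=0$, and proceeds as follows.

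1. Both parties know that the state is in $B(c_i,r_i)$, with $c_i\in Q$. They use the same set of codewords from Proposition 1 that $(T,r_{i+1})$-serve this ball.
2. The sensor sends the index of a codeword serving the current state, and the controller applies it.
3. The block ends at an agreed time at which the reference trajectory is in $Q$, between $T-\tau$ and $T$ units after the hold ends. That point of $Q$ becomes $c_{i+1}$.

### 7.2 Algorithm guarantees

**Theorem 3.** *Let Assumptions 1, 2 and 4 hold. Take $\kappa=(n+1)/2$, or take $\kappa=n/2$ if Assumption 3 also holds. Let $\varepsilon>0$, $\alpha\ge0$ and*
$$R>\frac{\Gamma(n,\kappa)+n\alpha}{\ln2}.$$
*For suitable $T$ and $r_0$, the upper average bit rate of the algorithm is at most $R$. From every initial state in $Q$, each closed time interval of length $\tau$ contains a time $t$ with $\operatorname{dist}(z(t),Q)\le\varepsilon e^{-\alpha t}$.*

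*Proof.* Choose $r_0\le\min\{1,\varepsilon^*,\varepsilon e^{-\alpha}/2\}$. If Assumption 3 is used, decrease $r_0$ so that it holds on $N_{r_0}(Q)$, which is possible by continuity. By the definition of serving, block $i$ ends in $B(c_{i+1},r_{i+1})$, so the algorithm is well defined.

Block lengths lie in $[T-\tau,T+1]$, so $r_i\le r_0e^{-\alpha t_i}$. During the hold, the distance to $Q$ is at most $2r_i\le\varepsilon e^{-\alpha t}$. At each later time of the block at which the reference trajectory is in $Q$, the distance is at most $r_{i+1}\le\varepsilon e^{-\alpha t}$. These times include both ends of the block and leave no gap longer than $\tau$.

Proposition 1, with $d=n$ and $\ell=r_i$, shows that each block uses at most
$$\frac{(\Gamma(n,\kappa)+\eta)T+n\alpha(T+1)}{\ln2}+O(1)$$
bits, uniformly in $i$. Divide by $T-\tau$, and take $\eta$ small and $T$ large. ∎

## 8 Conclusions and Future Work

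We improved the Lipschitz bound on recurrence entropy by taking the growth of areas into account. For state-affine systems and for systems with a Hölder Jacobian, the bound in terms of $n$, $\lambda_1$, $\lambda_2$ and $r$ is optimal over the input classes allowed in [1]. Free switching, together with nondegeneracy, lowers it by $(\lambda_1-\mu)/(2\ln2)$. Under Assumption 4, every rate above the applicable bound is achievable.

Several questions remain open. We have not shown that (11) is optimal when $\mu>\lambda_2$, or that the refinements for $\dim_FQ<n$ are optimal. Smoothness beyond a Lipschitz Jacobian might permit smaller bounds. Our results do not cover strict recurrence entropy. Finally, we prove that the codewords exist but give no efficient way to compute them.
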